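# Moving Cuts for the Arbitrarily Varying Relay Channel with a Constrained Jammer at the Destination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the arbitrarily varying relay channel under input constraints and a state constraint on the whole transmission, assuming that the state does not affect the relay's observation. The jammer can exploit the causality of the relay by saving its budget for the end, and the capacity is then governed by a cut that moves in time. We determine the random code capacity of degraded channels, semi-deterministic channels, and channels with orthogonal sender components. For the last two classes, with a nontrivial sender-relay link, we also determine the deterministic code capacity, except at one value of the state constraint. For the Gaussian channel with sender frequency division, we determine both capacities for all parameters, and show that the previously stated random code formula is too large in an explicit range. The capacities are variational problems over time-varying input distributions. This is unavoidable: for a degraded channel with ternary input, the capacity is an explicit integral that no single-letter formula with bounded auxiliary alphabets can express.

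## I. Introduction

In the relay channel [1], a sender is helped by a third terminal whose transmissions depend on what it has already heard. The cutset upper bound and the partial decode-forward lower bound of Cover and El Gamal [2] meet for degraded channels [2], semi-deterministic channels [3], and channels with orthogonal sender components [4].

In the arbitrarily varying channel (AVC) [5], the state sequence is selected by a jammer who knows the code but not the message. Without constraints, the deterministic code capacity is either zero or the random code capacity [6], and symmetrizability decides between the two [7], [8]. Csiszár and Narayan [8], [9] treated a jammer with a limited budget, and the Gaussian case was solved in [10], [11]. In these results, the random code capacity is that of the compound channel, where the jammer spends its budget at a uniform pace.

Pereg and Steinberg [12] introduced the arbitrarily varying relay channel (AVRC). They observed that the causality of the relay obstructs Ahlswede's permutation argument, and they overcame this by permuting within the blocks of a block Markov code. This gave bounds for the unconstrained AVRC, and its capacity in special cases. In [13] (see also [14]) they turned to constraints, for the Gaussian channel with sender frequency division. They stated that the random code capacity is given by the compound formula, and gave bounds on the deterministic code capacity that do not meet in general. Unconstrained networks of independent AVCs were studied by Kosut and Kliewer [15].

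We show that under a state constraint, the obstruction noticed in [12] changes the capacity. Suppose that the jammer stays silent at first and spends its entire budget later. In the first period, the relay has too little to forward. In the second, it cannot get through. The bottleneck is a cut that isolates the sender up to some time, and isolates the destination from then on. The users' best reply is, in general, to vary their input distribution with time.

Our results concern channels whose state does not affect the relay's observation. We prove moving versions of the cutset and partial decode-forward bounds, which meet for the three classes above. We then determine the deterministic code capacity of semi-deterministic and orthogonal channels with a nontrivial sender-relay link, apart from one boundary value. For the Gaussian channel of [13], we find both capacities. This closes the gap left there and corrects [13, Theorem 1]. Finally, we solve a small degraded example explicitly and prove that its capacity has no single-letter formula with bounded auxiliary alphabets.

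Cuts in time-expanded networks go back to Ford and Fulkerson [16]. They appear for relay networks in [17], where the channel is stationary and steady cuts suffice. Our code is a random tree code, as in sequential decoding [18]. The symmetrizing attack and the deterministic decoding rule are adapted from [7], [8], [11], and the use of polynomially many keys from [6]. Time-averaged symmetrizability costs appear for point-to-point channels in [19].

## II. Definitions

### A. Notation

Logarithms are to base 2, $h$ is the binary entropy function, $(x)_+=\max\{x,0\}$, and $[i:j]=\{i,\dots,j\}$. Alphabets are finite, except for the Gaussian channel. Distances between pmfs are in the $\ell^1$-norm. Set sizes such as $2^{nR}$ are rounded up. We use the standard estimates for types [20].

### B. Channel Description

An AVRC is a memoryless channel $W=W_{Y,Y_1|X,X_1,S}$. The sender transmits $X$, the relay transmits $X_1$ and observes $Y_1$, the destination observes $Y$, and the jammer selects $S$.

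**Definition 1.** The AVRC is *shielded* if $W_{Y_1|X,X_1,S}=W_{Y_1|X,X_1}$.

We are given nonnegative cost functions $\phi(x)$, $\phi_1(x_1)$, $l(s)$, each with minimum zero, and constraints $\Omega,\Omega_1,\Lambda>0$. We single out three classes of shielded channels.

1. *Degraded:* $W=W_{Y_1|X,X_1}W_{Y|Y_1,X_1,S}$. This is the degraded class solved without constraints in [12, Corollary 5].
2. *Semi-deterministic:* $Y_1$ is a function of $(X,X_1)$.
3. *Orthogonal:* $X=(X',X'')$, $W=W_{Y_1|X'',X_1}W_{Y|X',X_1,S}$, and $\phi(x)=\phi'(x')+\phi''(x'')$. In [12, Lemma 10], the state acts on the other component.

### C. Coding

**Definition 2.** A code of length $N$ and rate $R$ has at least $2^{NR}$ messages, an encoder $x^N(m)$, relaying functions $x_{1,i}(y_1^{i-1})$, and a decoder $\hat m(y^N)$. For all $m$ and $y_1^N$, it satisfies
$$\sum_i\phi(x_i)\le N\Omega,\qquad \sum_i\phi_1(x_{1,i})\le N\Omega_1 .$$
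Its error is the probability that $\hat M\ne M$ for a uniform message, maximized over all $s^N$ with $\sum_i l(s_i)\le N\Lambda$. The deterministic code capacity $\mathsf C$ is the supremum of the rates at which the error can be made to vanish as $N\to\infty$.

**Definition 3.** A random code is a code selected by a random variable $\gamma$ that is known to the three terminals but not to the jammer. The probability of error is averaged over $\gamma$ before maximizing over $s^N$. The corresponding capacity is $\mathsf C^\star$.

## III. Main Results

### A. The Moving Cut

For the joint distribution $p(u,x,x_1)q(s)W(y,y_1|x,x_1,s)$, let
$$
\begin{aligned}
I_{BC}(p,q)&=I(X;Y,Y_1|X_1),\\
I_{MAC}(p,q)&=I(X,X_1;Y),\\
I_{DF}(p,q)&=I(U;Y_1|X_1)+I(X;Y|U,X_1).
\end{aligned}
$$
A *schedule* is a measurable family $p=(p_t)_{0\le t\le1}$ of input distributions with
$$\int_0^1\mathbb E_{p_t}\phi(X)\,dt\le\Omega,\qquad \int_0^1\mathbb E_{p_t}\phi_1(X_1)\,dt\le\Omega_1 .$$
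It is a *$B$-step schedule* if it is constant on each of $B$ equal subintervals, and we then denote its values by $p_1,\dots,p_B$. Define
$$
F_{CS}(p)=\inf_{\tau,\,q}\left\{\int_0^\tau I_{BC}(p_t,q_t)\,dt+\int_\tau^1 I_{MAC}(p_t,q_t)\,dt\right\}, \tag{1}
$$
where $\tau\in[0,1]$, and $q=(q_t)$ is measurable with $\int_0^1\mathbb E_{q_t}l(S)\,dt\le\Lambda$. Define $F_{DF}$ in the same way, with $I_{DF}$ in place of $I_{BC}$. Let
$$
\mathsf R_{CS}=\sup_{\text{schedules}}F_{CS}(p),\qquad \mathsf R_{DF}=\sup_{\text{step schedules}}F_{DF}(p).
$$

For a $B$-step schedule, let $F^B_{CS}$ and $F^B_{DF}$ be the same infima, restricted to $\tau\in\{0,1/B,\dots,1\}$ and to $B$-step families $q$. The case $B=1$ gives the usual static expressions.

**Lemma 1.** Let $\beta=\log(|\mathcal X||\mathcal X_1|)$. The functional $F_{CS}$ is concave. If $\bar p$ is obtained by averaging a schedule $p$ over $B$ equal subintervals, then
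$$F_{CS}(p)\le F^B_{CS}(\bar p)\le F_{CS}(\bar p)+\beta/B. \tag{2}$$

The proof is given in Appendix A. Thus $\mathsf R_{CS}$ is within $\beta/B$ of $\max F^B_{CS}$, which is a finite-dimensional concave maximization.

### B. Random Code Capacity

**Theorem 2.** Every shielded AVRC satisfies $\mathsf R_{DF}\le\mathsf C^\star\le\mathsf R_{CS}$.

**Corollary 3.** If the AVRC is degraded, semi-deterministic, or orthogonal, as defined in Section II-B, then $\mathsf C^\star=\mathsf R_{CS}$.

The proofs are given in Appendices B and C. The ratio between the compound capacity and $\mathsf C^\star$ can be arbitrarily large.

**Example 1.** Let $Y_1=X\in\{0,1\}$ and $X_1\in\{0,1\}^d$, with $d\ge2$. Let $Y=X_1$ if $S=0$, and let $Y$ be an erasure if $S=1$. Take $l(s)=s$, $\Lambda=1-1/d$, and no input costs. Against i.i.d. states with mean at most $\Lambda$, the capacity is $\min\{1,d(1-\Lambda)\}=1$, by [12, Corollary 2].

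In contrast, $\mathsf C^\star=1/d$. Erasing everything after $\tau=1/d$ shows that $F_{CS}\le1/d$. With uniform inputs, the expression in (1) is at least $\tau+d(1/d-\tau)_+\ge1/d$.

### C. Deterministic Code Capacity

Write $v=(x,x_1)$. Following [8], a conditional distribution $J(s|v)$ *symmetrizes* the destination channel if
$$
\sum_sW_{Y|X,X_1,S}(y|v,s)J(s|\tilde v)=\sum_sW_{Y|X,X_1,S}(y|\tilde v,s)J(s|v)\quad\text{for all }v,\tilde v,y. \tag{3}
$$
For a pmf $p$, let $\Lambda_0(p)$ be the minimum of $\sum_{v,s}p(v)J(s|v)l(s)$ over such $J$, or $+\infty$ if there is none. When finite, $\Lambda_0$ is concave and continuous. For a schedule, let
$$\Lambda_0[p]=\int_0^1\Lambda_0(p_t)\,dt .$$
Let $\Lambda_{\max}$ be the maximum of $\Lambda_0[p]$. By concavity, it is attained by a constant schedule.

**Theorem 4.** Consider a shielded AVRC such that $W_{Y_1|X,X_1}(\cdot|x,x_1)$ depends on $x$ for some $x_1$.

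1. $\mathsf C\ge F_{DF}(p)$ for every step schedule with $\Lambda_0[p]>\Lambda$.
2. If the channel is degraded, semi-deterministic, or orthogonal, and (3) has no solution, then $\mathsf C=\mathsf C^\star=\mathsf R_{CS}$.
3. If the channel is semi-deterministic or orthogonal, and $\Lambda\ne\Lambda_{\max}$, then
$$\mathsf C=\sup\{F_{CS}(p):\Lambda_0[p]>\Lambda\},$$
where the supremum of the empty set is zero.

The proof is given in Appendix D. We do not determine $\mathsf C$ for all symmetrizable degraded channels with a noisy sender-relay link. Channels that are not shielded also remain open. There, the relay can learn how the budget is being spent and adapt to it.

### D. The Gaussian AVRC with Sender Frequency Division

Consider the channel of [13],
$$Y_1=X''+Z,\qquad Y=X'+X_1+S,$$
where $Z$ is i.i.d. $\mathcal N(0,\sigma^2)$. The constraints are $\|\mathbf x'\|^2+\|\mathbf x''\|^2\le N\Omega$, $\|\mathbf x_1\|^2\le N\Omega_1$, and $\|\mathbf s\|^2\le N\Lambda$.

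A *power schedule* $P=(P_r,P_d,P_c,P_1)$ consists of four nonnegative measurable functions on $[0,1]$, with $\int(P_r+P_d+P_c)\le\Omega$ and $\int P_1\le\Omega_1$. The sender uses $P_r$ towards the relay, $P_d$ directly towards the destination, and $P_c$ coherently with the relay. The received power is
$$T=P_d+\big(\sqrt{P_c}+\sqrt{P_1}\big)^2 .$$
With $\psi(x)=\frac12\log(1+x)$, let
$$I_1(P,\lambda)=\psi(P_r/\sigma^2)+\psi(P_d/\lambda),\qquad I_2(P,\lambda)=\psi(T/\lambda),$$
and
$$
F_G(P)=\inf_{\tau,\,\lambda}\left\{\int_0^\tau I_1(P(t),\lambda(t))\,dt+\int_\tau^1 I_2(P(t),\lambda(t))\,dt\right\},
$$
where $\lambda(t)>0$ and $\int\lambda\le\Lambda$.

**Theorem 5.** For all $\Omega,\Omega_1,\Lambda,\sigma^2>0$,
$$\mathsf C^\star=\sup_PF_G(P),\qquad \mathsf C=\sup\Big\{F_G(P):\int_0^1T(t)\,dt>\Lambda\Big\},$$
where the supremum of the empty set is zero. In particular, $\mathsf C>0$ if and only if $\Lambda<(\sqrt\Omega+\sqrt{\Omega_1})^2$.

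The proof is given in Appendix E. The value stated for $\mathsf C^\star$ in [13, Theorem 1] is, in our notation,
$$\mathsf R_{st}=\max_{P\text{ constant}}\min\{I_1(P,\Lambda),I_2(P,\Lambda)\}.$$
Its derivation applies the block Markov bound of [12] to states with $\mathbb ES^2\le\Lambda$. This imposes the budget on each block, whereas the model imposes it only on the whole transmission.

**Corollary 6.** If $\max_{P\text{ constant}}I_1(P,\Lambda)>\mathsf R_{st}$, then $\mathsf C^\star<\mathsf R_{st}$. This holds whenever $\Lambda/\sigma^2\ge1+\Omega_1/\Omega$.

The proof is given in Appendix F. The last condition covers the parameters of [13, Fig. 1], namely $\Omega=\Omega_1$, $\Lambda=1$, $\sigma^2=1/2$.

### E. Time Variation Cannot Be Removed

One might hope to replace schedules by a time-sharing variable of bounded cardinality. To exclude this and similar simplifications, we need a formal notion of a formula; see [21], [22] for earlier formalizations.

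Call a function of $\Lambda$ *finite-letter* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This includes every expression built from entropies, expectations, arithmetic operations, inequality constraints, and finitely many suprema and infima over pmfs on fixed finite alphabets. It does not include auxiliary variables of unbounded cardinality.

**Example 2.** Let $X\in\{0,1,2\}$ and $X_1,S\in\{0,1\}$, with $l(s)=s$ and no input costs. Let
$$Y_1=X,\qquad Y=\big(\mathbf 1\{X=2\},\;X_1\oplus S\big).$$
This channel is both degraded and semi-deterministic.

**Theorem 7.** Let $q_-=1-2^{-1/3}$ and $q_+=1-2^{-1/2}$. In Example 2, for $q_-<\Lambda<q_+$,
$$
\mathsf C=\mathsf C^\star=2-h(\Lambda)-\Lambda\int_\Lambda^{q_+}\frac{1-h\big(1+\log(1-q)\big)}{q^2}\,dq. \tag{4}
$$
No step schedule attains $\mathsf R_{CS}$, and the function (4) is not finite-letter on any open subinterval of $(q_-,q_+)$.

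The proof is given in Appendix G. For comparison, the compound capacity in this range is $2-h(\Lambda)$.

## Appendix A: Proof of Lemma 1

Both $I_{BC}$ and $I_{MAC}$ lie in $[0,\beta]$, are concave in $p$, and are convex in $q$. Hence $F_{CS}$ is an infimum of concave functionals.

For the first inequality in (2), restrict (1) to grid points $\tau$ and $B$-step families $q$, and apply Jensen's inequality in $p$ on each subinterval.

For the second, take any $(\tau,q)$ in (1) for $\bar p$. Moving $\tau$ up to the next grid point adds at most $\beta/B$. Averaging $q$ over each subinterval then preserves the cost and does not increase the value. ∎

## Appendix B: Proof of Theorem 2

### A. Partial Decode-Forward Lower Bound

The jammer may destroy some blocks entirely. We therefore let the relay's codeword depend on everything it has decoded so far, and let the destination decode once, at the end.

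Fix a step schedule $p$ and $0<R<F_{DF}(p)$. Regard $p$ as a $B$-step schedule, with $B$ so large that $R<F^B_{DF}(p)-\beta/B$. After a small perturbation, we may assume that each $p_b$ is positive and rational, that the input constraints hold strictly, and that for some $\delta>0$,
$$R<F^B_{DF}(p)-\beta/B-2\delta. \tag{5}$$
Given $N$, let $n$ be the largest integer such that $nB\le N-\sqrt N$ and every $p_b$ is an $n$-type. The transmission consists of a prefix of length $\sqrt N+O(1)$, followed by $B$ blocks of length $n$. The prefix is not used in this appendix. Set
$$R_b=\big(I_{p_b}(U;Y_1|X_1)-\delta\big)_+ .$$

*Codebook Generation.* An *index* $i=(\kappa,m)$ consists of a key $\kappa\in[1:n^3]$ and a message $m\in[1:2^{nBR}]$. Give each index independent uniform *labels* $w_b(i)\in[1:2^{nR_b}]$, for $b\in[1:B]$. For each block $b$, generate the following, using independent randomness for each draw.

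- For every key and label string $w^{b-1}$, draw $\mathbf x_{1,b}(\kappa,w^{b-1})$ uniformly from the type class of $p_b(x_1)$.
- For every extension $w^b$, draw $\mathbf u_b(\kappa,w^b)$ uniformly from the conditional type class of $p_b(u|x_1)$ given that sequence.
- For every index $i$, draw $\mathbf x_b(i)$ uniformly from the conditional type class of $p_b(x|u,x_1)$, given the two sequences selected by its key and labels.

The *codeword* of $i$ is the resulting collection $\mathbf a(i)=(\mathbf u_b,\mathbf x_b,\mathbf x_{1,b})_{b\le B}$. Its distribution does not depend on $i$ or on the labels: the blocks are independent and uniform on the type classes of $p_1,\dots,p_B$. Let $\mathbf A$ be a codeword with this distribution.

*Encoding.* The key is the common randomness. In block $b$, the sender transmits $\mathbf x_b(i)$.

*Relay Encoding.* Having estimated $w^{b-1}(i)$, the relay transmits the corresponding $\mathbf x_{1,b}$. It then estimates $w_b(i)$ by joint typicality of $(\mathbf u_b,\mathbf x_{1,b},\mathbf y_{1,b})$. All sequences have fixed types, so the input constraints hold for large $N$ even if the relay errs.

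In the *ideal system*, the relay always transmits the correct sequence. The real and ideal systems can be coupled to agree until the relay's first wrong decision. By the packing lemma and the choice of $R_b$, the ensemble average of the probability of such a decision tends to zero. Since the channel is shielded, this probability does not depend on the state sequence. By Markov's inequality, it is $o(1)$ for all but a vanishing fraction of codebooks. It remains to analyze the destination in the ideal system.

*Selection of a Codebook.* The next lemma is used for both kinds of codes, and also in the Gaussian case. Its proof uses only the independence structure of the ensemble.

Let $\Sigma$ be a set of $2^{O(n)}$ state sequences. Suppose we are given a set $\mathcal T(\mathbf y)$ of codewords for each output $\mathbf y$. For each $\mathbf s\in\Sigma$, suppose we are also given a set $\mathcal G_{\mathbf s}$ of pairs $(\mathbf a,\mathbf y)$ and a set $\mathcal D_{\mathbf s}$ of triples $(\mathbf a,\mathbf y,\mathbf a')$.

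A transmission of $i$ under $\mathbf s$, with output $\mathbf y$, is *faulty* in either of these cases:

- $(\mathbf a(i),\mathbf y)\notin\mathcal G_{\mathbf s}$;
- some $i'\ne i$ has $\mathbf a(i')\in\mathcal T(\mathbf y)$, and either has the same key as $i$ or satisfies $(\mathbf a(i),\mathbf y,\mathbf a(i'))\in\mathcal D_{\mathbf s}$.

**Lemma 8.** Let $\mathbf Y$ be the output of $\mathbf A$ under $\mathbf s$. Suppose that for some $\varepsilon>0$, all large $n$, and all $\mathbf s\in\Sigma$:

(i) $\Pr\{(\mathbf A,\mathbf Y)\notin\mathcal G_{\mathbf s}\}\le2^{-\varepsilon n}$;

(ii) $\Pr\{(\mathbf A,\mathbf Y,\mathbf a')\in\mathcal D_{\mathbf s}\}\le2^{-\varepsilon n}$ for every fixed codeword $\mathbf a'$;

(iii) for every fixed $\mathbf y$, every $j\in[1:B]$, and all values of the conditioning sequences,
$$\Pr\{\mathbf A\in\mathcal T(\mathbf y)\mid(\mathbf U_b,\mathbf X_{1,b})_{b\le j}\}\le2^{-n(BR-\sum_{b<j}R_b+\varepsilon)}.$$

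Then, with probability tending to one over the codebook, the transmission of a uniform index is faulty with probability at most $1/n$ for every $\mathbf s\in\Sigma$.

*Proof.* Fix $\mathbf s$, and let $e$ be the fault probability given the codebook. Make $n$ independent transmissions $(i_r,\mathbf y_r)$, $r\in[1:n]$, with the same random codebook. The probability that all are faulty is $\mathbb E\,e^n$.

We assign to each faulty transmission a *witness* $z_r$, which is an index or the symbol $*$. Fix $z_1,\dots,z_{r-1}$. Call an index *exposed* if it is among these or among $i_1,\dots,i_{r-1}$. Let $\mathcal F$ be the $\sigma$-field generated by the first $r-1$ transmissions and by the labels and codewords of the exposed indices.

Let $E_r(*)$ be the event that at least one of the following holds:

- $i_r$ has the key of an exposed index;
- $(\mathbf a(i_r),\mathbf y_r)\notin\mathcal G_{\mathbf s}$;
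- $(\mathbf a(i_r),\mathbf y_r,\mathbf a(i'))\in\mathcal D_{\mathbf s}$ for some exposed $i'$.

For an index $i'$, let $E_r(i')$ be the event that $i'$ is not exposed, $i'\ne i_r$, and $\mathbf a(i')\in\mathcal T(\mathbf y_r)$. If transmission $r$ is faulty, then $E_r(z_r)$ occurs for some $z_r$.

There are fewer than $2n$ exposed indices, and different keys have independent codebooks. By (i) and (ii),
$$\Pr\{E_r(*)\mid\mathcal F\}\le2n^{-2}+(2n+1)2^{-\varepsilon n}.$$

To bound $E_r(i')$, condition also on $i_r$, its labels, its codeword, and $\mathbf y_r$. At most $2n$ indices have now been revealed, and we may assume that $i'$ is not among them. Let $j\in[1:B]$ be the largest number such that $i'$ shares its key and its first $j-1$ labels with a revealed index. Put $j=1$ if there is no such number. Each value of $j$ has probability at most $2n\,2^{-n\sum_{b<j}R_b}$.

Given the labels of $i'$, none of its sequences $\mathbf x_b$ has been revealed, and neither have its sequences $\mathbf u_b,\mathbf x_{1,b}$ for $b>j$. Thus (iii) applies, and
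$$\Pr\{E_r(i')\mid\mathcal F\}\le2nB\,2^{-n(BR+\varepsilon)}.$$
There are at most $2n^32^{nBR}$ indices. Hence, for large $n$,
$$\sum_{z_r}\Pr\{E_r(z_r)\mid\mathcal F\}\le3n^{-2}.$$

The events $E_1(z_1),\dots,E_{r-1}(z_{r-1})$ belong to $\mathcal F$. Summing over $z_n,z_{n-1},\dots,z_1$ in turn gives $\mathbb E\,e^n\le(3n^{-2})^n$. By Markov's inequality, $\Pr\{e>1/n\}\le(3/n)^n$. A union bound over $\Sigma$ completes the proof. ∎

*Decoding.* Write $a=(u,x,x_1)$ and $W(y|a,s)=W_{Y|X,X_1,S}(y|x,x_1,s)$. Fix a small $\eta>0$. Let $\Sigma$ consist of the state sequences of length $nB$ with average cost at most $\Lambda+\eta$. For large $N$, it contains every admissible state sequence with its prefix removed.

Let $\hat P$ denote a type. Put $(\mathbf a,\mathbf y)\in\mathcal G_{\mathbf s}$ if, in every block, the joint type of $(\mathbf a_b,\mathbf s_b,\mathbf y_b)$ is within $\eta$ of $p_b(a)\hat P_{\mathbf s_b}(s)W(y|a,s)$. Let
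$$\mathcal T(\mathbf y)=\{\mathbf a:(\mathbf a,\mathbf y)\in\mathcal G_{\mathbf s}\text{ for some }\mathbf s\in\Sigma\}.$$
The decoder looks for a unique $m$ with $\mathbf a(\kappa,m)\in\mathcal T(\mathbf y)$. With $\mathcal D_{\mathbf s}=\emptyset$, it is correct whenever the transmission is not faulty.

*Analysis of Probability of Error.* For independent letters drawn from $p_b$, condition (i) follows from Hoeffding's inequality. Conditioning on the type classes costs only a polynomial factor. Condition (ii) is trivial.

Under the conditioning in (iii), the probability that $(\mathbf A,\mathbf y)$ has prescribed joint types in all blocks is at most a polynomial in $n$ times $2^{-nE}$, where
$$E=\sum_{b\le j}\hat I_b(X;Y|U,X_1)+\sum_{b>j}\hat I_b(U,X,X_1;Y)$$
is computed from those types. There are polynomially many choices of types.

Suppose that $\mathbf A\in\mathcal T(\mathbf y)$. Mixing the state types with a zero-cost state, we see that the joint types are within $O(\eta)$ of those induced by $p_b$ and some $q_1,\dots,q_B$ of average cost at most $\Lambda$. For small $\eta$, uniform continuity and the choice $\tau=j/B$ give
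$$
E\ \ge\ BF^B_{DF}(p)-\sum_{b\le j}I_{p_b}(U;Y_1|X_1)-B\delta\ \ge\ BF^B_{DF}(p)-\sum_{b<j}R_b-\beta-2B\delta .
$$
By (5), condition (iii) holds. Lemma 8 now gives a codebook with vanishing error, and its rate $nBR/N$ tends to $R$. ∎

### B. Cutset Upper Bound

Take random codes of rate $R$ with vanishing error. Since the channel is shielded, the distribution $p_i$ of $(X_i,X_{1,i})$ does not depend on the state sequence. These distributions form an $N$-step schedule $p^{(N)}$.

Let $\tau=k/N$ and $q_1,\dots,q_N$ attain $F^N_{CS}(p^{(N)})$. Obtain $q_i'$ by mixing $q_i$ with a zero-cost state, with weight $N^{-1/4}$. Let the jammer draw independent states $S_i\sim q_i'$. By Chebyshev's inequality, the state constraint fails with probability $O(N^{-1/2})$, so the probability of error still vanishes. We have
$$
\begin{aligned}
I(M;Y^N|\gamma)&\le\sum_{i\le k}I(M;Y_i,Y_{1,i}|Y^{i-1},Y_1^{i-1},\gamma)+\sum_{i>k}I(M;Y_i|Y^{i-1},Y_1^k,\gamma)\\
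&\le\sum_{i\le k}I(X_i;Y_i,Y_{1,i}|X_{1,i})+\sum_{i>k}I(X_i,X_{1,i};Y_i).
\end{aligned} \tag{6}
$$
The second step holds because $X_{1,i}$ is a function of $(Y_1^{i-1},\gamma)$, and because the outputs at time $i$ depend on $(M,\gamma)$ and the past only through $(X_i,X_{1,i})$. Fano's inequality, uniform continuity, and (2) give
$$R\le F^N_{CS}(p^{(N)})+o(1)\le F_{CS}(p^{(N)})+o(1). \tag{7}$$
Hence $R\le\mathsf R_{CS}$. ∎

## Appendix C: Proof of Corollary 3

By Lemma 1, step schedules suffice for $\mathsf R_{CS}$. It is therefore enough to replace each input distribution by one with the same costs and the same $I_{MAC}$, and with $I_{DF}$ at least the original $I_{BC}$, for all $q$ simultaneously. The choices of [2], [3], [4] do this.

For a degraded channel, take $U=X$. Then $I_{DF}=I(X;Y_1|X_1)=I_{BC}$.

For a semi-deterministic channel, take $U=Y_1$. Then $I_{DF}=H(Y_1|X_1)+I(X;Y|X_1,Y_1)=I_{BC}$.

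An orthogonal channel is a product channel given $X_1$, so
$$I_{BC}\le I(X'';Y_1|X_1)+I(X';Y|X_1).$$
Replace $p$ by $p(x_1)p(x'|x_1)p(x''|x_1)$ and take $U=X''$. The costs and $I_{MAC}$ do not change, and $I_{DF}$ equals the right-hand side. ∎

## Appendix D: Proof of Theorem 4

### A. Achievability Proof

We use the ensemble of Appendix B. The initial perturbation can be chosen to preserve $\Lambda_0[p]>\Lambda$.

The key is now part of the message, and the sender conveys it to the relay during the prefix. The key has $O(\log N)$ bits and the sender-relay link has positive capacity. So this succeeds with probability tending to one, at cost $o(N)$. The destination is not given the key.

Keep $\Sigma$, $\mathcal G_{\mathbf s}$ and $\mathcal T$. Put $(\mathbf a,\mathbf y,\mathbf a')\in\mathcal D_{\mathbf s}$ if, in some block, the joint type of $(\mathbf a_b,\mathbf a_b',\mathbf s_b,\mathbf y_b)$ is not within $\eta$ of
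$$p_b(a)\,\hat P_{\mathbf a_b',\mathbf s_b}(a',s)\,W(y|a,s).$$
Condition (ii) of Lemma 8 follows from Hoeffding's inequality, exactly as (i) did.

The decoder accepts an index $i$ if there exists $\mathbf s\in\Sigma$ such that

- $(\mathbf a(i),\mathbf y)\in\mathcal G_{\mathbf s}$, and
- $(\mathbf a(i),\mathbf y,\mathbf a(i'))\notin\mathcal D_{\mathbf s}$ for every $i'\ne i$ with $\mathbf a(i')\in\mathcal T(\mathbf y)$.

If the transmission is not faulty, the true index is accepted. We claim that for small $\eta$, two different indices cannot both be accepted.

Suppose that $i$ and $i'$ are accepted, with state sequences $\mathbf s$ and $\mathbf s'$. Both codewords lie in $\mathcal T(\mathbf y)$. Let $J_b$ be the conditional type of $\mathbf s_b$ given $\mathbf a_b(i')$, and let $J_b'$ be that of $\mathbf s_b'$ given $\mathbf a_b(i)$. The joint type of $(\mathbf a_b(i),\mathbf a_b(i'),\mathbf y_b)$ is within $\eta$ of both
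$$p_b(a)p_b(a')\sum_sJ_b(s|a')W(y|a,s)\quad\text{and}\quad p_b(a)p_b(a')\sum_sJ_b'(s|a)W(y|a',s).$$
Each of the families $(J_b)$ and $(J_b')$ has average cost at most $\Lambda+\eta$.

If such families exist for arbitrarily small $\eta$, then compactness and the positivity of $p_b$ give families of average cost at most $\Lambda$ with
$$\sum_sJ_b(s|a')W(y|a,s)=\sum_sJ_b'(s|a)W(y|a',s)\quad\text{for all }a,a',y,b.$$
Averaging $(J_b+J_b')/2$ over $p_b(u|x,x_1)$ gives a solution of (3) in each block, with average cost at most $\Lambda$. This contradicts $\Lambda_0[p]>\Lambda$, and proves the claim. Part 1 follows from Lemma 8.

For part 2 and the direct half of part 3, start from any schedule with $\Lambda_0[p]>\Lambda$. Averaging over $B$ subintervals preserves this inequality, and loses at most $\beta/B$ in $F_{CS}$.

The replacements in Appendix C also preserve $\Lambda_0$. This needs checking only for orthogonal channels. If $J$ satisfies (3), then so does its average over $p(x''|x',x_1)$, which has the same cost and does not depend on $x''$. So $\Lambda_0$ depends only on $p(x',x_1)$. Now apply part 1 and let $B\to\infty$. ∎

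### B. Converse Proof

In part 2, the converse is $\mathsf C\le\mathsf C^\star$. For part 3, we may assume that $\Lambda_0$ is finite. Both classes satisfy $W=W_{Y_1|X,X_1}W_{Y|X,X_1,S}$. Hence, given $M$, $V^N=(X^N,X_1^N)$ and the states, the output has distribution $\prod_iW_{Y|X,X_1,S}(y_i|V_i,s_i)$.

Take codes of rate $R>0$ with vanishing error. We claim that
$$\liminf_N\Lambda_0[p^{(N)}]\ge\Lambda. \tag{8}$$
Suppose instead that $\Lambda_0[p^{(N)}]\le\Lambda-2\delta$ along a subsequence. Let $J_i$ attain $\Lambda_0(p_i)$, and let $\mathcal E$ be the event
$$\frac1N\sum_{i,s}J_i(s|V_i)l(s)\le\Lambda-\delta .$$
By Markov's inequality, $\pi=\Pr(\mathcal E)\ge\delta/\Lambda$.

The jammer independently draws $(\tilde M,\tilde V^N)$ from the distribution of $(M,V^N)$ conditioned on $\mathcal E$. It then draws $S_i\sim J_i(\cdot|\tilde V_i)$. By Chebyshev's inequality, the state constraint fails with vanishing probability.

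Given $\mathcal E$, equation (3) shows that $(M,\tilde M,Y^N)$ and $(\tilde M,M,Y^N)$ have the same distribution. Therefore
$$\Pr\{\hat M\ne M\}\ge\frac\pi2\Pr\{M\ne\tilde M\mid\mathcal E\}\ge\frac12\big(\pi-2^{-NR}\big). \tag{9}$$
This contradicts vanishing error, and proves (8).

If $\Lambda>\Lambda_{\max}$, then (8) is impossible and $\mathsf C=0$. If $\Lambda<\Lambda_{\max}$, mix $p^{(N)}$ with a schedule attaining $\Lambda_{\max}$, with a fixed weight $\theta>0$. For large $N$, concavity and (8) show that the mixture has $\Lambda_0[\cdot]>\Lambda$. By concavity and (7), it has $F_{CS}\ge(1-\theta)R-o(1)$. Let $N\to\infty$ and then $\theta\to0$. ∎

## Appendix E: Proof of Theorem 5

The functions $T$, $I_1$, $I_2$ are concave in $P$, and $I_1$, $I_2$ are convex in $\lambda$. Define $F_G^B$ as in Section III-A. A $B$-step schedule satisfies $I_1-I_2\le\psi(B\Omega/\sigma^2)$, since $P_d\le T$. The proof of Lemma 1 therefore gives
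$$F_G(P)\le F^B_G(\bar P)\le F_G(\bar P)+\psi(B\Omega/\sigma^2)/B. \tag{10}$$
Averaging does not decrease $\int T$, so step schedules suffice in both suprema.

### A. Achievability Proof

Let $\varphi$ be the angle between a fixed nonzero vector and a uniform direction in $\mathbb R^d$. Then
$$\Pr\{\sin^2\varphi\le z\}\le z^{(d-1)/2},\qquad 0\le z\le1. \tag{11}$$
Indeed, $\sin^2\varphi$ has density proportional to $t^{(d-3)/2}(1-t)^{-1/2}$, and (11) follows by substituting $t=zt'$.

Fix a step schedule and $0<R<F_G(P)$. Let $\beta'=\max_t\psi(P_r(t)/\sigma^2)$. Choose a refinement into $B$ steps, and numbers $\theta\in(0,1)$ and $\delta>0$, such that
$$R<\theta^2F^B_G(P)-\beta'/B-\delta. \tag{12}$$

Use the ensemble of Appendix B, with $R_b=(\psi(P_{r,b}/\sigma^2)-\delta)_+$. Replace the sequences $\mathbf x_{1,b},\mathbf u_b,\mathbf x_b$ by vectors $\boldsymbol\omega_b,\mathbf u_b,\mathbf v_b$ of norm $\sqrt n$. The first two are independent and uniform, and $\mathbf v_b$ is uniform subject to $\mathbf v_b\perp\boldsymbol\omega_b$. The transmitted signals are
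$$\mathbf x_{1,b}=\sqrt{P_{1,b}}\,\boldsymbol\omega_b,\qquad\mathbf x_b''=\sqrt{P_{r,b}}\,\mathbf u_b,\qquad\mathbf x_b'=\sqrt{P_{c,b}}\,\boldsymbol\omega_b+\sqrt{P_{d,b}}\,\mathbf v_b .$$
For deterministic codes, the key is sent to the relay in the prefix, with power $\Omega$. The power constraints hold surely. The relay decodes each label reliably, as a spherical random code over a Gaussian channel. In the ideal system, $\boldsymbol\xi_b=\mathbf x_b'+\mathbf x_{1,b}$ is uniform on the sphere of radius $\sqrt{nT_b}$.

*Decoding.* Let $\mathcal T_\eta(\mathbf y)$ be the set of codewords whose residual $\mathbf r=\mathbf y-\boldsymbol\xi$ satisfies
$$\|\mathbf r\|^2\le nB(\Lambda+\eta),\qquad|\langle\mathbf r_b,\boldsymbol\omega_b\rangle|\le n\eta,\qquad|\langle\mathbf r_b,\mathbf v_b\rangle|\le n\eta\quad\text{for all }b.$$
The decoder looks for a unique index whose codeword is in $\mathcal T_{2\eta}(\mathbf y)$. For random codes, it searches only under the known key.

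Choose a constant $\zeta>0$ so small that $\|\mathbf y-\mathbf y'\|\le\zeta\sqrt n$ implies
$$\mathcal T_\eta(\mathbf y')\subseteq\mathcal T_{2\eta}(\mathbf y)\subseteq\mathcal T_{3\eta}(\mathbf y').$$
Let $\Sigma$ be a $\zeta\sqrt n$-net of size $2^{O(n)}$ in the ball $\|\mathbf s\|^2\le nB(\Lambda+\eta)$. We apply Lemma 8 with $\mathcal T=\mathcal T_{3\eta}$ and $\mathcal G_{\mathbf s}=\{(\mathbf a,\mathbf y):\mathbf a\in\mathcal T_\eta(\mathbf y)\}$. For random codes, $\mathcal D_{\mathbf s}=\emptyset$. For deterministic codes,
$$\mathcal D_{\mathbf s}=\{(\mathbf a,\mathbf y,\mathbf a'):\mathbf a'\in\mathcal T_{3\eta}(\mathbf y)\}.$$
An index that is not faulty under a net point is decoded correctly under every state within distance $\zeta\sqrt n$ of that point. It remains to check the conditions of the lemma.

*Condition (i).* The true residual is $\mathbf s$, and each of $\boldsymbol\omega_b,\mathbf v_b$ is uniform on its sphere. So (i) follows from (11).

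*Condition (ii).* Assume $\int T>\Lambda$, and take $4\eta<\int T-\Lambda$. For a fixed $\boldsymbol\xi'$,
$$\|\mathbf y-\boldsymbol\xi'\|^2\ge\|\boldsymbol\xi\|^2+2\langle\boldsymbol\xi,\mathbf s-\boldsymbol\xi'\rangle .$$
By (11), the last term is at least $-nB\eta$, except with exponentially small probability. The right-hand side then exceeds $nB(\Lambda+3\eta)$.

*Condition (iii).* Take $\eta$ so small that $\Lambda+4\eta\le\Lambda/\theta$, and that $\sqrt Q-6\eta\ge\sqrt{\theta Q}$ for every nonzero $Q$ among the numbers $P_{d,b}$ and $T_b$. For a codeword in $\mathcal T_{3\eta}(\mathbf y)$, round $\|\mathbf r_b\|^2/n$ up to a positive multiple $\lambda_b$ of $\eta$. The number of possible vectors $(\lambda_b)$ does not depend on $n$, and $(\theta\lambda_b)$ has average at most $\Lambda$. Fix one such vector.

Let $b\le j$ and $P_{d,b}>0$. The projection of $\mathbf y_b$ onto $\boldsymbol\omega_b^\perp$ is fixed by the conditioning. It must have a component of at least $\sqrt{n\theta P_{d,b}}$ along $\mathbf v_b$, and of at most $\sqrt{n\lambda_b}$ orthogonal to $\mathbf v_b$. By (11), this has probability at most $2^{-(n-2)\psi(\theta P_{d,b}/\lambda_b)}$.

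For $b>j$, the same argument applied to $\mathbf y_b$ and $\boldsymbol\xi_b$ gives the bound $2^{-(n-2)\psi(\theta T_b/\lambda_b)}$. Both bounds are trivial when the power is zero.

The blocks are independent, and $\psi(\theta Q/\lambda_b)\ge\theta^2\psi\big(Q/(\theta\lambda_b)\big)$ by concavity. The probability in (iii) is thus at most a constant times $2^{-(n-2)E}$, where
$$E=\theta^2BF^B_G(P)-\sum_{b\le j}\psi(P_{r,b}/\sigma^2)\ \ge\ \theta^2BF^B_G(P)-\sum_{b<j}R_b-\beta'-B\delta .$$
By (12), condition (iii) holds. ∎

### B. Converse Proof

Fix $B$, and take codes of rate $R>0$ with vanishing error and lengths $N$ divisible by $B$. At time $i$, set
$$P_r=\mathbb E(X_i'')^2,\qquad P_1=\mathbb EX_{1,i}^2,\qquad P_c=\frac{(\mathbb EX_i'X_{1,i})^2}{P_1},\qquad P_d=\mathbb E(X_i')^2-P_c,$$
with $P_c=0$ if $P_1=0$. These numbers do not depend on the states. Moreover, $\mathbb E(X_i'+X_{1,i})^2\le T$, and $P_d$ is the mean squared error of a linear estimate of $X_i'$ from $X_{1,i}$. Let $\bar P$ be the average of this schedule over $B$ blocks.

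Choose a grid point and $(\lambda_b)$ that attain $F_G^B(\bar P)$ to within $1/N$. Let the jammer send independent zero-mean Gaussian states, with variance $(1-N^{-1/4})\lambda_b$ in block $b$. Since $\lambda_b\le B\Lambda$, the state constraint fails with vanishing probability. Apply (6), the Gaussian maximum entropy bound, and concavity in $P$. With Fano's inequality and (10), this gives
$$R\le F^B_G(\bar P)+o(1)\le F_G(\bar P)+\psi(B\Omega/\sigma^2)/B+o(1). \tag{13}$$
Letting $N\to\infty$ and then $B\to\infty$ proves the converse for $\mathsf C^\star$.

For deterministic codes, let $\mathcal E=\{\|\mathbf X'+\mathbf X_1\|^2\le N\Lambda\}$. The jammer may send an independent copy of $\mathbf X'+\mathbf X_1$ conditioned on $\mathcal E$. Then (9) holds, so $\Pr(\mathcal E)\to0$.

If $\Lambda\ge(\sqrt\Omega+\sqrt{\Omega_1})^2$, then $\mathcal E$ is certain, so $\mathsf C=0$. In this case no schedule has $\int T>\Lambda$.

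Otherwise, Markov's inequality gives $\liminf_N\int T(\bar P)\ge\Lambda$. Mix $\bar P$, with a small fixed weight, with the constant schedule $P_c=\Omega$, $P_1=\Omega_1$, $P_r=P_d=0$. For large $N$, the mixture has $\int T>\Lambda$. The converse follows from (13) and concavity, as in Appendix D.

Finally, in this last case, moving a little power from $P_c$ to $P_d$ in that constant schedule keeps $T>\Lambda$. It gives $F_G\ge\psi(P_d/\Lambda)>0$, so $\mathsf C>0$. ∎

## Appendix F: Proof of Corollary 6

Write $I_k(P)=I_k(P,\Lambda)$ for constant $P$. The only maximizer of $I_2$ has $P_c=\Omega$, and hence $I_1=0$. Since $\mathsf R_{st}>0$, it follows that $\max I_2>\mathsf R_{st}$. By assumption, also $\max I_1>\mathsf R_{st}$.

Every $P$ attaining $\mathsf R_{st}$ must then have $I_1(P)=I_2(P)=\mathsf R_{st}$. If one term were larger, a small move towards the maximizer of the other would make both exceed $\mathsf R_{st}$. It follows that $P_1=\Omega_1$, since raising $P_1$ would increase $I_2$ without changing $I_1$.

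By Theorem 5 and (10), $\mathsf C^\star\le\max F_G^2$. The maximum exists because $F^2_G$ is upper semicontinuous on a compact set. Suppose that some two-step schedule has $F_G^2\ge\mathsf R_{st}$. Taking $\tau\in\{0,1\}$ and $\lambda\equiv\Lambda$, we see that its average attains $\mathsf R_{st}$, and that Jensen's inequality is tight for both $I_1$ and $I_2$. Since $\psi$ is strictly concave, $P_r$, $P_d$ and $T$ are the same in the two steps, and $T\ge P_d+\Omega_1$.

Now take $\tau=1/2$ and $(\lambda_1,\lambda_2)=(\Lambda-\epsilon,\Lambda+\epsilon)$. At $\epsilon=0$, the value of this cut is $\mathsf R_{st}$, and its derivative is
$$\frac{\log e}{4\Lambda}\left(\frac{P_d}{P_d+\Lambda}-\frac T{T+\Lambda}\right)<0 .$$
This contradicts $F_G^2\ge\mathsf R_{st}$.

For the last assertion, assume $\Lambda/\sigma^2\ge1+\Omega_1/\Omega$. Then $\Lambda>\sigma^2$, so every maximizer of $I_1$ has $P_c=0$ and $P_d<\Omega$. At such a point,
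$$I_2<\psi\big((\Omega+\Omega_1)/\Lambda\big)\le\psi(\Omega/\sigma^2)\le I_1 .$$
Thus $\mathsf R_{st}<\max I_1$. ∎

## Appendix G: Proof of Theorem 7

### A. The Capacity

The first component of $Y$ reveals whether $X=2$, so (3) has no solution. By Theorem 4, $\mathsf C=\mathsf C^\star=\mathsf R_{CS}$.

With $\alpha=\Pr\{X\ne2\}$ and $q=\Pr\{S=1\}$,
$$I_{BC}\le h(\alpha)+\alpha,\qquad I_{MAC}\le h(\alpha)+1-h(q).$$
Both are equalities for all $q$ if $X_1$ is uniform and independent of $X$, and $X$ takes the values $0$ and $1$ with equal probability.

By convexity, the jammer's best choice on $[\tau,1]$ is the constant $\bar q(\tau)=\min\{\Lambda/(1-\tau),1/2\}$. Put
$$D(\tau)=(1-\tau)\big(1-h(\bar q(\tau))\big),\qquad d_t=-D'(t)=1+\log(1-\bar q(t)).$$
Since $D(0)=1-h(\Lambda)$,
$$
\mathsf R_{CS}=1-h(\Lambda)+\sup_{(\alpha_t)}\left\{\int_0^1h(\alpha_t)\,dt+\min_\tau\int_0^\tau(\alpha_t-d_t)\,dt\right\}. \tag{14}
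$$
The function $d_t$ is nonincreasing, and $1/2<d_0<2/3$. For $\alpha_t^*=\max\{d_t,1/2\}$, the expression in braces equals $\int h(\alpha_t^*)\,dt$.

To see that this is optimal, let $\mu_t=\log\big(\alpha_t^*/(1-\alpha_t^*)\big)$. This function is continuous and nonincreasing, lies in $[0,1]$, and vanishes near $t=1$. So there is a random $\tau\in[0,1]$ with $\Pr\{\tau>t\}=\mu_t$. Bounding the minimum in (14) by the expectation, the expression in braces is at most
$$\int_0^1\big[h(\alpha_t)+\mu_t(\alpha_t-d_t)\big]\,dt\le\int_0^1h(\alpha_t^*)\,dt .$$
Here we used $h'(\alpha_t^*)=-\mu_t$ and $\mu_t(\alpha_t^*-d_t)=0$. The substitution $q=\Lambda/(1-t)$ now gives (4).

By strict concavity, an optimal schedule has $\alpha_t=\alpha_t^*$ almost everywhere. Since $\alpha^*$ is strictly decreasing near $t=0$, no step schedule is optimal.

### B. Absence of a Finite-Letter Formula

The approach is that of Bianconi's proof that the restricted sine is not definable [23]: pass to implicit equations, and then apply differential algebra. We use three published results.

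1. *Wilkie [24]; Jones and Wilkie [25].* Suppose that $f_1(t)$ is definable in $(\mathbb R,+,\cdot,<,\exp)$ on an open interval. Then, on a subinterval, it is the first coordinate of a solution $(f_1,\dots,f_k)$ of $k$ polynomial equations in $t,e^t,f_1,e^{f_1},\dots,f_k,e^{f_k}$, with nonsingular Jacobian in $(f_1,\dots,f_k)$.
2. *Risch [26].* If a function defined implicitly in this way has an elementary derivative, then it is elementary.
3. *Liouville; see [27].* Let $K$ be a differential field with constants $\mathbb C$. If $f\in K$ has an elementary antiderivative, then $f=v'+\sum_jc_ju_j'/u_j$ for some $v,u_j\in K$ and $c_j\in\mathbb C$.

Suppose that (4) is finite-letter on an interval. Substitute $\alpha=1+\log(1-q)$ and integrate by parts. It follows that an antiderivative of $\rho L$ is definable on an interval, where
$$\rho(\alpha)=\frac1{1-2^{\alpha-1}},\qquad L(\alpha)=\ln\frac{1-\alpha}\alpha .$$
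Let $K_0=\mathbb C(\alpha,2^\alpha)$. By the three results,
$$\rho L=v'+\sum_jc_ju_j'/u_j,\qquad v,u_j\in K_0(L). \tag{15}$$

The elements of $K_0$ are meromorphic on $\mathbb C$, whereas $L$ has infinitely many branches. So $L$ is transcendental over $K_0$, and we may regard (15) as an identity between rational functions of $L$. Since $L'\in K_0$, the derivative of a proper fraction in $L$ is proper. Also, each $u_j'/u_j$ is an element of $K_0$ plus a proper fraction.

Let $\sum_{i=0}^dv_iL^i$ be the polynomial part of $v$, with $v_i\in K_0$. Comparing coefficients in (15), the quantity $v_i'+(i+1)v_{i+1}L'$ equals $\rho$ for $i=1$, and vanishes for $i\ge2$.

If $d\ge3$ and $v_d\ne0$, then both $v_d$ and $v_{d-1}+d\,v_dL$ are constant. This would put $L$ in $K_0$. Hence $d\le2$, the coefficient $v_2$ is constant, and
$$\rho=v_1'+2v_2L' .$$
At $\alpha=1+2\pi\mathrm i/\ln2$, the function $\rho$ has a simple pole. But $L'$ is holomorphic there, and the derivative of the meromorphic function $v_1$ has zero residue. This is a contradiction. ∎

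## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Probab.*, vol. 3, 1971.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[3] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, vol. 28, no. 3, 1982.

[4] A. El Gamal and S. Zahedi, "Capacity of a class of relay channels with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, 2005.

[5] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, vol. 31, 1960.

[6] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[7] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, no. 1, 1985.

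[8] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[9] I. Csiszár and P. Narayan, "Arbitrarily varying channels with constrained inputs and states," *IEEE Trans. Inf. Theory*, vol. 34, no. 1, 1988.

[10] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, no. 2, 1987.

[11] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

[12] U. Pereg and Y. Steinberg, "The arbitrarily varying relay channel," arXiv:1801.01859, 2018.

[13] U. Pereg and Y. Steinberg, "The arbitrarily varying Gaussian relay channel with sender frequency division," arXiv:1805.12595, 2018.

[14] U. Pereg and Y. Steinberg, "The arbitrarily varying relay channel," *Entropy*, vol. 21, no. 5, art. 516, 2019.

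[15] O. Kosut and J. Kliewer, "Equivalence for networks with adversarial state," arXiv:1404.6701, 2014.

[16] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, vol. 6, 1958.

[17] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow," arXiv:0710.3781, 2007.

[18] J. M. Wozencraft and B. Reiffen, *Sequential Decoding*. MIT Press, 1961.

[19] U. Pereg and Y. Steinberg, "The arbitrarily varying channel with colored Gaussian noise," arXiv:1901.00929, 2019.

[20] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[21] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*. Springer, 1987.

[22] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of network capacity region," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

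[23] R. Bianconi, "Nondefinability results for expansions of the field of real numbers by the exponential function and by the restricted sine function," *J. Symb. Logic*, vol. 62, 1997.

[24] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[25] G. O. Jones and A. J. Wilkie, "Locally polynomially bounded structures," *Bull. London Math. Soc.*, vol. 40, 2008.

[26] R. H. Risch, "Implicitly elementary integrals," *Proc. Amer. Math. Soc.*, vol. 57, 1976.

[27] M. Rosenlicht, "Integration in finite terms," *Amer. Math. Monthly*, vol. 79, 1972.
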